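# Tight Complexity Bounds for Cooperative Mean-Field Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field methods remove the exponential dependence of cooperative multi-agent reinforcement learning on the number of agents. In exchange, they pay exponentially in the size $N$ of a single agent's state-action space. We determine the true dependence on $N$. For a system with a global agent, a large population of interacting local agents and a fixed horizon $H$, our algorithm `TARGET-MFQ` computes a policy within $\epsilon$ of the centralized optimum in time $\exp(\tilde O(\epsilon^{-2}\log^{H+1}N))$. It needs no convexity or mixing assumption, and each agent observes only $\tilde O(\epsilon^{-2}\log^{H+1}N)$ others. If the local agents are coupled only through the global agent, the power $H+1$ becomes $H-1$. In both cases we prove matching lower bounds, unconditionally for the number of observed agents and under Gap-ETH for the running time. Each step of the horizon therefore costs exactly one factor of $\log N$ in the exponent.

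## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), a team of agents maximizes a shared reward. If each of $n$ agents has $N$ state-action pairs, the joint $Q$-function has $N^n$ entries. Mean-field MARL replaces the joint state by the empirical distribution of the agents [Yang et al., 2018; Gu et al., 2021], which leaves about $n^N$ entries. This helps when a single agent is very simple. It does not help when an agent's state records a position on a map, a type or an identity.

Anand, Karmarkar and Qu [2025] proposed to plan for a sample of $k$ agents. In their model the local agents respond to a global agent but do not affect one another directly. Their table has about $\min\{N^k,k^N\}$ entries, and they state an optimality gap of $\tilde O(1/\sqrt k)$. The value of this approach depends on how $k$ must grow with $N$, on whether it survives direct interactions, and on whether another method could be faster. This leads to our question: *what does it cost to find a globally near-optimal policy in a cooperative mean-field system?*

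**Contributions.** We answer this question for every fixed horizon $H$, up to powers of $\log(1/\epsilon)$ in the exponent.

| System | Observed agents | Running time |
|---|---|---|
| Coupled only through the global agent ($H\ge3$) | $\tilde\Theta(\epsilon^{-2}\log^{H-1}N)$ | $\exp\tilde\Theta(\epsilon^{-2}\log^{H-1}N)$ |
| Directly interacting ($H\ge1$) | $\tilde\Theta(\epsilon^{-2}\log^{H+1}N)$ | $\exp\tilde\Theta(\epsilon^{-2}\log^{H+1}N)$ |

**A quasi-polynomial algorithm.** `TARGET-MFQ` attains the upper bounds (Theorem 4.1). The rewards, the local transitions and the global transitions may all depend on the population. To our knowledge, it is the first algorithm for such systems that approaches the global optimum in time subexponential in $N$. An unknown tabular model is learned from polynomially many samples (Theorem 4.2).

**Matching lower bounds.** No algorithm improves the power of $\log N$ or of $1/\epsilon$, where the claim about time assumes Gap-ETH (Theorem 4.4). For discounted problems, the optimal power of $\log N$ is $\log_{1/\gamma}(1/\epsilon)+O_\gamma(1)$ (Corollary 4.5). The number of observed agents must also be exponential in the horizon (Corollary 4.6). In particular, the bound of Anand et al. [2025] cannot hold with its stated parameter dependence, although its rate in $k$ is achievable (Remark 4.7).

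**Related work.** *Mean-field control.* General methods with global guarantees run dynamic programming or $Q$-learning over the simplex of distributions [Arabneydi and Mahajan, 2014; Gu et al., 2021; Carmona et al., 2023], at a cost exponential in $N$. Approximation bounds for finite populations [Mondal et al., 2022; Motte and Pham, 2023] control the whole empirical distribution, so they need polynomially many agents in $N$. Cui et al. [2024] study mean-field control with a major agent. Subsampling has been extended to graphon systems [Anand et al., 2026], with tables still exponential in $N$, and to the weaker goal of a Nash equilibrium [Anand and Karmarkar, 2026]. Yardim et al. [2024] prove hardness for equilibria of mean-field games, which is a different problem.

*Dense constraint satisfaction and free games.* For $H=1$, our tabular problem is a dense constraint satisfaction problem. Guessing a sample and then solving a linear program is the method of Arora, Karger and Karpinski [1999]; see also Bernasconi et al. [2026]. The complexity $\exp(\log^2N)$ is known from free games [Aaronson et al., 2014; Manurangsi and Raghavendra, 2017], and Golowich [2026] showed that the factor $\epsilon^{-2}$ is essentially necessary there. We claim no novelty for these one-step time bounds. Bei and Wu [2026] and Bender and Krauthgamer [2026] obtained the optimal sample size $\epsilon^{-2}$ over fixed alphabets. Our duality step (Appendix B, Step 4) is a form of the minimax argument in the latter paper.

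*Other related works.* We use Dudley's chaining and Maurey's sampling argument, combined as in Carl, Kyrezi and Pajor [1999]. Our hard systems shrink a claim with public randomness, as interactive proofs do [Lund et al., 1992]. The indistinguishability of random and planted parities is a standard idea in property testing [Bogdanov et al., 2002].

## 2 Preliminaries

**Notation.** For a finite set $X$, let $\mathcal P(X)$ be the set of distributions on $X$. Let $\mathcal P_K(X)$ be the set of empirical distributions of $K$ points. We write $\langle f,\mu\rangle=\sum_xf(x)\mu(x)$. A class $\mathcal F\subseteq\mathbb R^X$ defines the seminorm $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle f,\mu\rangle|$, which is zero if $\mathcal F$ is empty. Nets and distances between functions are taken in the sup norm. The symbols $\tilde O$ and $\tilde\Theta$ in our bounds hide powers of $\log(1/\epsilon)$, but never of $\log N$.

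### 2.1 Problem formulation

There is one global agent and there are $n$ local agents. The global agent's state and action form a pair $u=(s_g,a_g)\in\mathcal U=\mathcal S_g\times\mathcal A_g$. Those of local agent $i$ form $z_i=(s_i,a_i)\in\mathcal Z=\mathcal S_l\times\mathcal A_l$. Let $F_s$ and $F_z$ be the empirical distributions of $(s_1,\dots,s_n)$ and $(z_1,\dots,z_n)$.

Fix an interaction order $d\ge1$. For $u\in\mathcal U$, $\mathbf z\in\mathcal Z^d$ and $\nu\in\mathcal P(\mathcal Z)$, the model specifies
$$r(u,\mathbf z;\nu)\in[0,1],\qquad P_g(u,\mathbf z;\nu)\in\mathcal P(\mathcal S_g),\qquad P_l(u,\mathbf z;\nu)\in\mathcal P(\mathcal S_l).$$
Let $\bar r(u,\nu)$, $\bar P_g(u,\nu)$ and $\bar P_l(u,\nu)$ be their averages over $\mathbf z\sim\nu^{\otimes d}$. At each step, with $\nu=F_z$, the team earns $\bar r(u,\nu)$. The agents then move independently:
$$s_g'\sim\bar P_g(u,\nu),\qquad s_i'\sim\mathbb E_{\mathbf y\sim\nu^{\otimes(d-1)}}P_l(u,(z_i,\mathbf y);\nu).$$
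In particular, $\mathbb EF_{s'}=\bar P_l(u,\nu)$. For a horizon $H$ and a discount $\gamma\in(0,1]$, the value of a policy is
$$V^\pi(s)=\mathbb E\Big[\sum_{t=1}^H\gamma^{t-1}\bar r(u(t),F_{z(t)})\ \Big|\ s(1)=s\Big].$$

**Assumption 2.1 (Lipschitz dependence through features).** There are a finite set $\Phi\subseteq[-1,1]^{\mathcal Z}$ and an integer $L\ge0$ such that replacing $\nu$ by $\nu'$ changes each of $r$, $P_g$ and $P_l$ by at most $L\|\nu-\nu'\|_\Phi$. Changes in kernels are measured in $\ell_1$.

**Assumption 2.2 (Size and access).** We have $|\mathcal U|,|\mathcal Z|,|\Phi|\le N$, where $N\ge3$. All data are rational and can be evaluated in time polynomial in $N$ and the bit length of $\nu$.

A system is *tabular* if $\Phi=\emptyset$. A *star system* is a tabular system with $d=1$ of the form
$$r=r_g(s_g,a_g)+r_l(s_i,s_g,a_i),\qquad P_g=P_g(\cdot\mid s_g,a_g),\qquad P_l=P_l(\cdot\mid s_i,s_g,a_i).$$
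Star systems are the model of Anand et al. [2025].

**Definition 2.3 ($\epsilon$-optimal policy).** Let $V^*$ be the optimal value over all centralized, history-dependent policies. A policy $\pi$ is $\epsilon$-optimal if $V^\pi(s)\ge V^*(s)-\epsilon$ for every joint state $s$.

**Motivating examples.**

- **Contact and collision.** An agent's reward and next state depend on a randomly encountered agent, as in epidemic control. This is a tabular system with $d=2$.
- **Congestion.** An agent's progress is a Lipschitz function of the mass at its location. The features are the indicators of the locations. A Lipschitz reward for the mean action needs a single feature.

**Capturing heterogeneity.** Our bounds are quasi-polynomial in $N$, so we can afford to put an agent's identity into its state. Every pair $(i,j)$ may then have its own reward and kernel. Weighted neighborhood averages $\frac1n\sum_jW_{ij}\mathbf 1\{z_j=z\}$, for an arbitrary $W\in[0,1]^{n\times n}$, are features. For fixed individual spaces $N=O(n)$. Theorem 4.1 then solves such dense heterogeneous networks in time $\exp(\operatorname{polylog}n)$, with no graphon limit.

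## 3 Algorithmic Approach: Value Iteration over Sampled Targets

### 3.1 Overview of approach

For $\mu\in\mathcal P(\mathcal S_l)$, let $\Gamma(\mu)$ be the polytope of distributions on $\mathcal Z$ with state marginal $\mu$. A mean-field Bellman update maximizes a function $Q_t(u,\cdot)$ over $\Gamma(\mu)$. This function need not be concave.

**Offline planning.** We approximate $Q_t(u,\cdot)$ from below by a maximum of concave functions. There is one for each *target* $\bar\nu$, the empirical distribution of a small number $K_t$ of state-action pairs. The function equals $Q_t(u,\bar\nu)$ minus a penalty for missing the target. The penalty measures only the statistics that affect the future, and this is why small targets suffice.

**Online execution.** The global agent samples $k$ agents, chooses its action and a target, and announces them. Each local agent samples $k-1$ others and computes how that group would best approach the target. By concavity, these separate choices combine well.

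### 3.2 Algorithm description

Suppose that a function $\hat V_{t+1}:\mathcal S_g\times\mathcal P(\mathcal S_l)\to[0,H]$ and a finite class $\mathcal F_{t+1}\subseteq[-1,1]^{\mathcal S_l}$ have been built. Define
$$\psi_{u,\nu}(s_g')=\tfrac1H\hat V_{t+1}(s_g',\bar P_l(u,\nu)),\qquad Q_t(u,\nu)=\bar r(u,\nu)+\gamma H\langle\psi_{u,\nu},\bar P_g(u,\nu)\rangle.\tag{1}$$
A *slice* of a function on $\mathcal Z^d$ is a function on $\mathcal Z$ obtained by fixing all arguments but one.

**Definition 3.1 (Tests).** The class $\mathcal T_t(u,\nu)\subseteq[-1,1]^{\mathcal Z}$ consists of the following functions and their negatives: the features in $\Phi$, and all slices of
$$r(u,\cdot\,;\nu),\qquad\langle\psi_{u,\nu},P_g(u,\cdot\,;\nu)\rangle,\qquad\langle f,P_l(u,\cdot\,;\nu)\rangle\quad(f\in\mathcal F_{t+1}).$$

A *command* at step $t$ is a pair $c=(u,\bar\nu)\in\mathcal U\times\mathcal P_{K_t}(\mathcal Z)$. Let $\mathcal C_t(s_g)$ be the set of commands whose global state is $s_g$. Put $\Lambda_{H+1}=0$ and $\Lambda_t=(d+L)(1+H+\Lambda_{t+1})$. The concave function attached to $c$ is
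$$M_c(\nu)=Q_t(c)-\Lambda_t\|\nu-\bar\nu\|_{\mathcal T_t(c)}.$$
For $h:\mathcal Z\to\mathbb R$, write $h^{\max}(x)=\max_{a\in\mathcal A_l}h(x,a)$.

**Algorithm 1** (`TARGET-MFQ`: Learning). *Input:* a resolution $\delta$, target sizes $K_t$ (set in Appendix B), and a sample size $m$.

1. If the system is tabular with unknown kernels, replace each row $P_g(u,\mathbf z)$ and $P_l(u,\mathbf z)$ by the empirical distribution of $m$ samples from it.
2. Set $\hat V_{H+1}=0$ and $\mathcal F_{H+1}=\{0\}$.
3. For $t=H,\dots,1$, compute for every command $c=(u,\bar\nu)$ the number $Q_t(c)$, the class $\mathcal T_t(c)$, and the $\delta$-net $\mathcal G_c\subseteq\operatorname{conv}\mathcal T_t(c)$ of Lemma A.3. These define
$$W_c(\mu)=Q_t(c)+\Lambda_t\min_{h\in\mathcal G_c}\big[\langle h^{\max},\mu\rangle-\langle h,\bar\nu\rangle\big],\qquad\mathcal F_t=\bigcup_c\{h^{\max}:h\in\mathcal G_c\}.$$
Let $\hat V_t(s_g,\mu)$ be $\max_{c\in\mathcal C_t(s_g)}W_c(\mu)$, clipped to $[0,H]$.

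For star systems, the steps $t=H$ and $t=H-1$ are done exactly, as described at the end of Appendix B.

Let $\nu_c(\mu)$ be a maximizer of $M_c$ over $\Gamma(\mu)$, selected by a fixed rule. Finding it is a linear program.

**Algorithm 2** (`TARGET-MFQ`: Execution). At each step $t$, with all samples drawn independently, uniformly and with replacement:

1. The global agent samples $k$ local agents and forms their empirical state distribution $\hat\mu$.
2. It picks $c\in\mathcal C_t(s_g)$ maximizing $W_c(\hat\mu)$, plays the global action in $c$, and broadcasts $c$.
3. Each local agent $i$ samples $k-1$ local agents. It forms the empirical distribution $\hat\mu_i$ of their states together with its own.
4. Agent $i$ draws its action from the conditional law $\nu_c(\hat\mu_i)(\cdot\mid s_i)$.

## 4 Theoretical Guarantees and Analysis Approach

Throughout, let
$$p=H+1\ \text{ for general systems},\qquad p=H-1\ \text{ for star systems with }H\ge3.$$

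**Theorem 4.1 (Upper bound).** Fix $H,d,L$. There is a constant $C$ with the following property. Let $\epsilon\in(0,1/2]$ and
$$k=\big\lceil C\epsilon^{-2}(\ln N)^p\,(\ln(1/\epsilon))^{3H+2}\big\rceil.$$
For a known system and a suitable $\delta=\Theta(\epsilon)$, the policy of `TARGET-MFQ` is $\epsilon$-optimal for every $n\ge k$. Algorithm 1 takes time $e^{O(k)}$, and so does each agent's computation in Algorithm 2.

If $n<k$, exact dynamic programming takes time $N^{O(k)}$. So the problem is quasi-polynomial for every $n$.

**Theorem 4.2 (Unknown dynamics).** Consider a tabular system with known rewards and unknown kernels, and let $\rho\in(0,1)$. The conclusion of Theorem 4.1 holds with probability at least $1-\rho$ after drawing $O(N^{d+1}(N+\ln(1/\rho))/\epsilon^2)$ transition samples.

Our lower bound on time uses the Gap Exponential Time Hypothesis [Dinur, 2016; Manurangsi and Raghavendra, 2017].

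**Assumption 4.3 (Randomized Gap-ETH).** There are $\theta_0,\kappa>0$ such that no bounded-error randomized algorithm running in time $O(2^{\kappa M})$ distinguishes satisfiable 3CNF formulas on $M$ variables from those in which every assignment violates at least a $\theta_0$ fraction of the clauses.

**Theorem 4.4 (Lower bounds).** Fix $H$ and $\gamma\in(0,1]$. Consider either star systems, with $H\ge3$ and $p=H-1$, or tabular systems with $d=2$ and $p=H+1$. There is $c_0>0$, independent of $\epsilon$ and $N$, such that the following hold for every $\epsilon\in(0,c_0)$.

(a) Under Assumption 4.3, no randomized algorithm that is given the system and its initial state produces the first global action of an $\epsilon$-optimal policy in time $\operatorname{poly}(n)\exp(c_0\epsilon^{-2}\ln^pN)$. This holds even when $n\ge N$.

(b) For every sufficiently large $N$ there are systems, with $n$ arbitrarily large, in which no $\epsilon$-optimal policy chooses its first global action after inspecting at most $c_0\epsilon^{-2}\ln^pN$ local agents.

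The hard systems have deterministic local transitions. In the case $d=2$, the only direct interaction is one pairwise reward at the last step.

**Corollary 4.5 (Discounted problems).** Fix $\gamma<1$, $d$ and $L$, and let the horizon be infinite. Let $p^*(\epsilon)$ be the infimum of those $p'$ for which each action of an $\epsilon$-optimal policy can be computed in time $\operatorname{poly}(n)\exp(O(\ln^{p'}N))$. Under Assumption 4.3, for star systems and for general systems,
$$p^*(\epsilon)=\frac{\ln(1/\epsilon)}{\ln(1/\gamma)}+O_\gamma(1)\qquad\text{as }\epsilon\to0.$$

**Corollary 4.6 (Long horizons).** There is an absolute constant $\epsilon_0>0$ such that the following hold for infinite-horizon star systems.

(a) For each $H\ge3$ there is a system with $\gamma=1-1/H$, $\ln N=O(H)$ and $|\mathcal A_l|\le(2H)^6$ in which no $\epsilon_0$-optimal policy chooses its first global action after inspecting at most $2^{H-1}/25$ agents.

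(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, an $\epsilon_0$-optimal policy cannot be implemented in time $\operatorname{poly}(n,N,1/(1-\gamma))$.

**Remark 4.7.** On the systems of Corollary 4.6(a), with $k=\lfloor2^{H-1}/25\rfloor$, Theorem 4.4 of Anand et al. [2025] asserts a gap of at most $\operatorname{poly}(H)/\sqrt k$. This tends to zero, yet their global agent inspects only $k$ agents. That theorem therefore cannot hold as stated. One invalid step is their Lemma F.4, which infers a total variation bound from a coordinatewise bound. Theorem 4.1 recovers the rate $\tilde O(1/\sqrt k)$ for fixed horizons, with the correct dependence on $N$.

Both directions of the analysis follow one mechanism. In the upper bound, $\hat V_t$ is Lipschitz with respect to a class whose log covering number at scale $\eta$ is at most $D_t/\eta^2$. Maximizing over local actions replaces a class by its convex hull. This multiplies $D_t$ by about $\log N$ and preserves the exponent $2$. In the lower bound, a local action carries about $\log N$ symbols. One round of actions, followed by a public random hash, shrinks a consistency check by that factor.

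## 5 Conclusion and Future Works

For a fixed horizon, cooperative mean-field MARL has a quasi-polynomial approximation scheme. Under Gap-ETH its degree is optimal and grows by exactly one with each step. Direct interactions cost only two more logarithms than coupling through a global agent.

**Limitations and future work.** The constants grow rapidly with $H$, and we do not propose the algorithm as a practical method. The bounds differ by powers of $\log(1/\epsilon)$. Execution needs a broadcast of $O(k)$ bits per step. Our learning guarantee covers only tabular systems with a generative model. Assumption 2.1 is stronger than Lipschitz continuity in total variation, under which a black-box reward can hide a bump at any of $2^{\Omega(N)}$ distributions. It would be valuable to find natural conditions that stop the degree from growing with the horizon.

## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
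- E. Anand, R. Hoffmann, S. Liaw, A. Wierman. Graphon mean-field subsampling for cooperative heterogeneous multi-agent reinforcement learning. arXiv:2602.16196, 2026.
- E. Anand, I. Karmarkar. Learning approximate Nash equilibria in cooperative multi-agent reinforcement learning via mean-field subsampling. arXiv:2603.03759, 2026.
- E. Anand, I. Karmarkar, G. Qu. Mean-field sampling for cooperative multi-agent reinforcement learning. *NeurIPS*, 2025. arXiv:2412.00661.
- J. Arabneydi, A. Mahajan. Team optimal control of coupled subsystems with mean-field sharing. *CDC*, 2014.
- S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 1999.
- X. Bei, W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.
- I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
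- M. Bernasconi, M. Castiglioni, A. Celli, G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.
- A. Bogdanov, K. Obata, L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.
- B. Carl, I. Kyrezi, A. Pajor. Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.*, 1999.
- R. Carmona, M. Laurière, Z. Tan. Model-free mean-field reinforcement learning: mean-field MDP and mean-field Q-learning. *Ann. Appl. Probab.*, 2023.
- K. Cui, C. Fabian, A. Tahir, H. Koeppl. Major-minor mean field multi-agent reinforcement learning. *ICML*, 2024.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.
- U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
- N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.
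- H. Gu, X. Guo, X. Wei, R. Xu. Mean-field controls with Q-learning for cooperative MARL: convergence and complexity analysis. *SIAM J. Math. Data Sci.*, 2021.
- C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.
- P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- W. U. Mondal, M. Agarwal, V. Aggarwal, S. V. Ukkusuri. On the approximation of cooperative heterogeneous multi-agent reinforcement learning (MARL) using mean field control (MFC). *JMLR*, 2022.
- M. Motte, H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. *Electron. J. Probab.*, 2023.
- C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- Y. Yang, R. Luo, M. Li, M. Zhou, W. Zhang, J. Wang. Mean field multi-agent reinforcement learning. *ICML*, 2018.
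- B. Yardim, A. Goldman, N. He. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024.

## A Mathematical Background and Basic Lemmas

**Outline of the appendices.**

- Appendix A proves two facts about classes with small covering numbers.
- Appendix B establishes the properties of the functions built by Algorithm 1.
- Appendix C proves Theorems 4.1 and 4.2.
- Appendix D constructs the hard systems.
- Appendix E proves Theorem 4.4 and the corollaries.

In Appendices A–C, the letter $C$ denotes a constant that depends only on $H,d,L$ and may change from line to line. Fix $\delta\in(0,1/4]$ and put $\lambda=\lceil\log_2(1/\delta)\rceil$. Let $\mathcal N(\mathcal F,\eta)$ be the least number of closed balls of radius $\eta$, with arbitrary centers, that cover $\mathcal F$.

We use the maximal form of Hoeffding's inequality. If each of $Y_1,\dots,Y_R$ is an average of $m$ independent variables in $[-b,b]$, then
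$$\mathbb E\max_i|Y_i-\mathbb EY_i|\le b\sqrt{2\ln(2R)/m}.\tag{2}$$

**Definition A.1.** Let $D\ge1$. A finite class $\mathcal F\subseteq[-1,1]^X$ is *$D$-simple* if $\ln|\mathcal F|\le D/\delta^2$ and $\ln\mathcal N(\mathcal F,\eta)\le D/\eta^2$ for all $\eta>0$.

Such a class has a chaining decomposition. For $1\le j<\lambda$, greedily choose a maximal subset of $\mathcal F$ whose pairwise distances exceed $2^{-j}$. Its size is at most $\mathcal N(\mathcal F,2^{-j-1})\le\exp(4^{j+1}D)$. For $f\in\mathcal F$, let $f_j$ be a nearest point of this subset, and put $f_0=0$ and $f_\lambda=f$. Then $\|f-f_j\|_\infty\le2^{-j}$. For $1\le j\le\lambda$, the class $\mathcal E_j=\{f_j-f_{j-1}:f\in\mathcal F\}$ satisfies
$$\ln|\mathcal E_j|\le5\cdot4^jD,\qquad\|e\|_\infty\le3\cdot2^{-j}\quad(e\in\mathcal E_j).\tag{3}$$

**Lemma A.2 (Sampling).** Let $\mathcal F$ be $D$-simple. Let $F$ be the empirical distribution of $m$ independent points, not necessarily identically distributed. Then $\mathbb E\|F-\mathbb EF\|_{\mathcal F}\le11\lambda\sqrt{D/m}$.

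*Proof.* We have $\|\cdot\|_{\mathcal F}\le\sum_{j=1}^\lambda\|\cdot\|_{\mathcal E_j}$. By (2) and (3), each term contributes at most $3\cdot2^{-j}\sqrt{12\cdot4^jD/m}\le11\sqrt{D/m}$. ∎

**Lemma A.3 (Convex hulls).** Let $\mathcal F$ be $D$-simple, $|X|\le N$ and $\eta\in[\delta,1]$. Then $\operatorname{conv}\mathcal F$ contains an $\eta$-net of size at most $\exp(C\lambda^3D\ln N/\eta^2)$. The net can be listed in time polynomial in this bound and the bit length of $\mathcal F$.

*Proof.* Let $\ell$ be the least $j\le\lambda$ with $2^{-j}\le\eta/4$, or $\ell=\lambda$ if there is none. Then $2^\ell\le8/\eta$, and $\|f-f_\ell\|_\infty\le\eta/4$ for all $f\in\mathcal F$. So each point of $\operatorname{conv}\mathcal F$ is within $\eta/4$ of a sum $e_1+\dots+e_\ell$ with $e_j\in\operatorname{conv}\mathcal E_j$.

View $e_j$ as the mean of a random element of $\mathcal E_j$, and apply (2) to its $|X|$ coordinates. This shows that $e_j$ is within $\eta/(4\lambda)$ of an average of
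$$m_j=\lceil C4^{-j}\lambda^2\ln N/\eta^2\rceil$$
elements of $\mathcal E_j$. Since $4^{-j}/\eta^2\ge1/64$ for $j\le\ell$, the ceiling changes only the constant.

The sums of such averages cover $\operatorname{conv}\mathcal F$ at radius $\eta/2$. The logarithm of their number is at most
$$\sum_{j\le\ell}m_j\ln|\mathcal E_j|\le C\lambda^3D\ln N/\eta^2.$$
Replace each sum by a nearest point of $\operatorname{conv}\mathcal F$, found by linear programming. This gives the required net. ∎

## B Proof of the Lipschitz and Covering Bounds

**Proposition B.1.** There are target sizes $K_t$ and numbers $D_1\ge\dots\ge D_{H+1}=\ln N$, with $D_t\le C\lambda^3D_{t+1}\ln N$, such that the following hold at each step $t\le H$.

- **(P1)** For each command $c$ with global pair $u$, the function $M_c$ is concave and $M_c\le Q_t(u,\cdot)$. It is $\Lambda_t$-Lipschitz in the seminorm of a $CD_t$-simple class.
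- **(P2)** For each $(u,\nu)$, some command $c$ with global pair $u$ has $M_c(\nu)\ge Q_t(u,\nu)-C\delta$.
- **(P3)** For all $c$ and $\mu$, we have $0\le W_c(\mu)-\max_{\Gamma(\mu)}M_c\le C\delta$.
- **(P4)** The class $\mathcal F_t$ is $D_t$-simple. Each $W_c$ and each $\hat V_t(s_g,\cdot)$ is $\Lambda_t$-Lipschitz in $\|\cdot\|_{\mathcal F_t}$.

The number of commands and the sizes of all classes built at step $t$ are at most $\exp(CD_t/\delta^2)$.

*Proof.* We use backward induction. Assume that $\mathcal F_{t+1}$ and $\hat V_{t+1}$ satisfy (P4), which is trivial for $t=H$. We write $\mathcal T$ for $\mathcal T_t$.

**Step 1: The tests are simple.** Each map that sends $f$ to a fixed slice of $\pm\langle f,P_l(u,\cdot\,;\nu)\rangle$ is 1-Lipschitz in the sup norm. The class $\mathcal T(u,\nu)$ consists of at most $2dN^{d-1}$ such images of $\mathcal F_{t+1}$ and at most $2N+4dN^{d-1}$ other functions. Since $D_{t+1}\ge\ln N$, it is $CD_{t+1}$-simple.

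**Step 2: A Lipschitz bound around each point.** Fix $u,\nu,\nu'$, and let $\varrho=\|\nu-\nu'\|_{\mathcal T(u,\nu)}$. Note that $\|\nu-\nu'\|_\Phi\le\varrho$. For $\upsilon\in\mathcal P(\mathcal Z)$, let $\varphi_\upsilon$ be one of the functions
$$r(u,\cdot\,;\upsilon),\qquad\langle\psi_{u,\nu},P_g(u,\cdot\,;\upsilon)\rangle,\qquad\langle f,P_l(u,\cdot\,;\upsilon)\rangle\quad(f\in\mathcal F_{t+1}).$$
Replace the $d$ factors of $\nu^{\otimes d}$ by $\nu'$ one at a time. Each replacement changes the integral of $\varphi_\nu$ by an average of terms $\langle h,\nu'-\nu\rangle$, where $h$ is a slice of $\varphi_\nu$. So each changes it by at most $\varrho$. Assumption 2.1 gives $\|\varphi_\nu-\varphi_{\nu'}\|_\infty\le L\varrho$. Hence
$$|\langle\varphi_\nu,\nu^{\otimes d}\rangle-\langle\varphi_{\nu'},\nu'^{\otimes d}\rangle|\le(d+L)\varrho.$$
In other words, each of
$$|\bar r(u,\nu)-\bar r(u,\nu')|,\quad|\langle\psi_{u,\nu},\bar P_g(u,\nu)-\bar P_g(u,\nu')\rangle|,\quad\|\bar P_l(u,\nu)-\bar P_l(u,\nu')\|_{\mathcal F_{t+1}}$$
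is at most $(d+L)\varrho$. The third bound and the induction hypothesis give
$$H\|\psi_{u,\nu}-\psi_{u,\nu'}\|_\infty\le\Lambda_{t+1}(d+L)\varrho.$$
Substituting these bounds in (1), we obtain
$$|Q_t(u,\nu)-Q_t(u,\nu')|\le\Lambda_t\|\nu-\nu'\|_{\mathcal T(u,\nu)}.\tag{4}$$
Applying (4) around the target of $c$ shows that $M_c\le Q_t(u,\cdot)$. The rest of (P1) follows from the definition of $M_c$ and Step 1.

The classes $\mathcal T(u,\nu)$ and $\mathcal T(u,\nu')$ are indexed by the same signs, features, slices and functions $f$. Members $h,h'$ with the same index satisfy
$$\|h-h'\|_\infty\le L\varrho+\|\psi_{u,\nu}-\psi_{u,\nu'}\|_\infty\le C\varrho.\tag{5}$$

**Step 3: Small targets.** For $\eta\in[\delta,1]$, put $K(\eta)=\lceil C\lambda^2D_{t+1}/\eta^2\rceil$ with $C$ large, and set $K_t=K(\delta)$. Sample $K(\eta)$ points from $\nu$. By Step 1 and Lemma A.2, some outcome $\bar\nu\in\mathcal P_{K(\eta)}(\mathcal Z)$ has $\|\nu-\bar\nu\|_{\mathcal T(u,\nu)}\le\eta$. By (5),
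$$\text{corresponding members of }\mathcal T(u,\nu)\text{ and }\mathcal T(u,\bar\nu)\text{ are within }C\eta.\tag{6}$$
Therefore $\|\nu-\bar\nu\|_{\mathcal T(u,\bar\nu)}\le C\eta$ as well. Take $\eta=\delta$ and $c=(u,\bar\nu)$. Applying (4) around $\bar\nu$ gives
$$M_c(\nu)\ge Q_t(u,\nu)-2\Lambda_t\|\nu-\bar\nu\|_{\mathcal T(c)}\ge Q_t(u,\nu)-C\delta.$$
This is (P2).

**Step 4: Duality.** Since $\mathcal T(c)$ is symmetric, $-\|x\|_{\mathcal T(c)}=\min_{h\in\operatorname{conv}\mathcal T(c)}\langle h,x\rangle$. Also, $\max_{\nu\in\Gamma(\mu)}\langle h,\nu\rangle=\langle h^{\max},\mu\rangle$. The minimax theorem gives
$$\max_{\nu\in\Gamma(\mu)}M_c(\nu)=Q_t(c)+\Lambda_t\min_{h\in\operatorname{conv}\mathcal T(c)}\big[\langle h^{\max},\mu\rangle-\langle h,\bar\nu\rangle\big].$$
Restricting $h$ to $\mathcal G_c$ raises the minimum by at most $2\delta$. This is (P3).

**Step 5: Covering numbers.** Each $W_c$ is a minimum of affine functions with slopes in $\Lambda_t\mathcal F_t$. Minima, maxima and clipping preserve Lipschitz bounds, so the second half of (P4) holds.

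Let $\eta\in[\delta,1]$. For each $(u,\bar\nu)\in\mathcal U\times\mathcal P_{K(\eta)}(\mathcal Z)$, take the $\eta$-net of $\operatorname{conv}\mathcal T(u,\bar\nu)$ from Lemma A.3. There are at most $N^{1+K(\eta)}$ such pairs. So the nets have at most $\exp(D'/\eta^2)$ points in total, where $D'=C\lambda^3D_{t+1}\ln N$.

By (6), these points cover $\bigcup_{u,\nu}\operatorname{conv}\mathcal T(u,\nu)$ at radius $C_*\eta$, for a constant $C_*\ge1$. The map $h\mapsto h^{\max}$ is 1-Lipschitz. Hence
$$\ln\mathcal N(\mathcal F_t,C_*\eta)\le D'/\eta^2\qquad(\delta\le\eta\le1).$$
The count at $\eta=\delta$ also gives $\ln|\mathcal F_t|\le D'/\delta^2$, which handles radii below $C_*\delta$. Radii above $1$ need only one ball. Thus $\mathcal F_t$ is $D_t$-simple with $D_t=C_*^2D'$. The same count and Step 1 give the size bounds. ∎

It follows that $D_1\le C\lambda^{3H}\ln^{H+1}N$.

**Star systems.** Suppose that $Q_t(u,\nu)=\langle q_{t,u},\nu\rangle$ for functions $q_{t,u}:\mathcal Z\to[0,H]$. Then step $t$ can be done exactly, with commands $c=u$ and
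$$M_c=Q_t(u,\cdot),\qquad W_c(\mu)=\langle q_{t,u}^{\max},\mu\rangle,\qquad\mathcal F_t=\{q_{t,u}^{\max}/H:u\in\mathcal U\}.$$
Since $\Lambda_t\ge H$, properties (P1)–(P4) hold with $D_t=\ln N$.

In a star system this applies at $t=H$, with $q_{H,u}=r(u,\cdot)$. It yields
$$\hat V_H(s_g,\mu)=\max_{a_g}r_g(s_g,a_g)+\big\langle\max_ar_l(\cdot,s_g,a),\mu\big\rangle,$$
which is affine in $\mu$ and lies in $[0,1]$. The kernel $\bar P_g$ does not depend on $\nu$, and $\bar P_l$ is linear in $\nu$. So $Q_{H-1}(u,\cdot)$ is affine with values in $[0,2]$, and step $H-1$ is exact too. The remaining $H-2$ steps follow the induction above. For both classes of systems we conclude that
$$D_1\le C\lambda^{3H}\ln^pN.\tag{7}$$

## C Bounding the Optimality Gap

To cover learning as well, we allow each true kernel to differ by at most $\delta$ in $\ell_1$ from the kernel used in Algorithm 1. Let $V_t^*$ and $V_t^\pi$ be the true values from step $t$ onward, where $\pi$ is the policy of Algorithm 2. Assume that
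$$n\ge k\ge\lambda^2D_1/\delta^2.\tag{8}$$
By Lemma A.2, an empirical distribution of $k$ or $n$ independent points then has expected deviation at most $C\delta$ in the seminorm of any $CD_1$-simple class.

**Lemma C.1 (One transition).** For every joint state and joint action,
$$\big|\bar r(u,F_z)+\gamma\,\mathbb E\hat V_{t+1}(s_g',F_{s'})-Q_t(u,F_z)\big|\le C\delta.$$

*Proof.* The next local states are independent, and $\mathbb EF_{s'}$ is within $\delta$ of $\bar P_l(u,F_z)$ in $\ell_1$. So $\mathbb E\|F_{s'}-\bar P_l(u,F_z)\|_{\mathcal F_{t+1}}\le C\delta$. By (P4), replacing $F_{s'}$ by $\bar P_l(u,F_z)$ costs at most $C\delta$. Replacing the law of $s_g'$ by $\bar P_g(u,F_z)$ then costs at most $H\delta$. ∎

**Lemma C.2 (One decision).** Fix a joint state $s$, and let $\mu=F_s$. The actions chosen by Algorithm 2 satisfy
$$\mathbb EQ_t(u,F_z)\ge\max_{c'\in\mathcal C_t(s_g)}W_{c'}(\mu)-C\delta.$$

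*Proof.* By (P4), the selected command $c$ satisfies
$$W_c(\mu)\ge\max_{c'}W_{c'}(\mu)-2\Lambda_t\|\hat\mu-\mu\|_{\mathcal F_t}.$$
The last term has expectation at most $C\delta$. It remains to condition on $c$ and show that $\mathbb EQ_t(u,F_z)\ge W_c(\mu)-C\delta$.

Choose an agent uniformly at random. Its state $x_1$ and the states $x_2,\dots,x_k$ that it samples are i.i.d. with law $\mu$. Let $\tilde\mu$ be their empirical distribution. By exchangeability, the conditional law of $x_1$ given $\tilde\mu$ is $\tilde\mu$. So the conditional law of the agent's state-action pair is $\nu_c(\tilde\mu)$. This proves that
$$\mathbb EF_z=\mathbb E\nu_c(\tilde\mu).$$
Given $c$, the pairs $z_1,\dots,z_n$ are independent. Therefore
$$\begin{aligned}
\mathbb EQ_t(u,F_z)&\ge\mathbb EM_c(F_z)&&\text{by (P1)}\\
&\ge M_c(\mathbb EF_z)-C\delta&&\text{by (P1) and Lemma A.2}\\
&\ge\mathbb EM_c(\nu_c(\tilde\mu))-C\delta&&\text{by concavity}\\
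&\ge\mathbb EW_c(\tilde\mu)-C\delta&&\text{by (P3)}\\
&\ge W_c(\mu)-C\delta&&\text{by (P4) and Lemma A.2.}
\end{aligned}$$
This proves the lemma. ∎

**Proof of Theorem 4.1.** We show by backward induction that, for every joint state $s$,
$$V_t^*(s)\le\hat V_t(s_g,F_s)+C\delta,\qquad V_t^\pi(s)\ge\hat V_t(s_g,F_s)-C\delta.\tag{9}$$
All three functions vanish at $t=H+1$. For $t\le H$, write $W=\max_{c\in\mathcal C_t(s_g)}W_c(F_s)$.

Every joint action has $F_z\in\Gamma(F_s)$, so (P2) and (P3) give $Q_t(u,F_z)\le W+C\delta$. The Bellman equation, the induction hypothesis and Lemma C.1 then give $V_t^*(s)\le W+C\delta$. In the same way, the induction hypothesis and Lemmas C.1 and C.2 give $V_t^\pi(s)\ge W-C\delta$. Both true values lie in $[0,H]$, so clipping $W$ preserves these inequalities. This proves (9).

Hence $V^*-V^\pi\le C\delta$, and we take $\delta$ to be a small constant multiple of $\epsilon$. By (7), the stated $k$ satisfies (8).

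Step $t$ of Algorithm 1 consists of evaluations of the model and of $\hat V_{t+1}$, together with applications of Lemma A.3. Its running time and output length are polynomial in $\exp(CD_1/\delta^2)$ and the output length of step $t+1$. Since $H$ is fixed, the total is $e^{O(k)}$. In Algorithm 2, the global agent scans these tables, and each local agent solves a linear program of size $e^{O(k)}$. ∎

**Proof of Theorem 4.2.** By Hoeffding's inequality and a union bound over events, an empirical row has $\ell_1$ error above $\delta$ with probability at most $2^Ne^{-m\delta^2/2}$. There are at most $2N^{d+1}$ rows. With $m=\lceil C(N+\ln(1/\rho))/\delta^2\rceil$, all rows are within $\delta$ with probability at least $1-\rho$. The estimated system is tabular, so the preceding proof applies. ∎

## D Constructing the Hard Systems

Fix integers $\tau\ge1$ and $w\ge2$, an odd square $J$, and a rational $\theta\in(0,1/2]$. Let $q$ be the least power of two with $q\ge\max\{2,\tau\}$, and let $\mathbb F$ be the field with $q$ elements.

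**Variables and constraints.** Take $wJ$ complete $w$-ary trees of height $\tau$, with roots indexed by $(i,j)\in[w]\times[J]$. Their
$$M=Jw^{\tau+1}$$
leaves are Boolean variables. Let $v^{(t)}$ be the ancestor of leaf $v$ at height $t$, so that $v^{(0)}=v$.

A *constraint* consists of three slots, filled by variables $v_1,v_2,v_3$ that need not be distinct, and a nonempty set of allowed triples in $\{0,1\}^3$. Each local agent holds one constraint as a fixed part of its state. The population is *balanced* if all variables fill equally many slots. It is *$\theta$-far* if every assignment violates the constraints of at least a $\theta$ fraction of the agents.

**Declaration rounds.** The global state contains a clock. At steps $2\le t\le\tau$ it also contains a fresh uniform vector $\omega_t\in\mathbb F^w$.

At each step $t\le\tau$, a local agent declares three vectors $y_1^t,y_2^t,y_3^t\in\mathbb F^w$. We read $y_e^t$ as a labeling of the children of $v_e^{(t)}$. Let $\sigma_e^t$ be the label that it gives to $v_e^{(t-1)}$. A declaration is *legal* in the following cases.

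- For $t=1$, the triple $(\sigma_1^1,\sigma_2^1,\sigma_3^1)$ is allowed by the agent's constraint.
- For $t\ge2$, we have $\sigma_e^t=\langle\omega_t,y_e^{t-1}\rangle$ for each slot $e$.

A legal declaration always exists. The model replaces an illegal one by the first legal one in a fixed order, so we may assume that all declarations are legal. The local state stores only the latest declaration, which is initially zero. It does not change after step $\tau$.

**Score.** A *challenge* is a pair $\chi=(\alpha,\xi)$, where $\alpha:\mathbb F^w\to\{\pm1\}$ is an additive character and $\xi\in\{\pm1\}^J$. A *response* is a vector $b\in\{\pm1\}^w$. If $(i_e,j_e)$ is the root above $v_e$, the agent's score against $(\chi,b)$ is
$$\frac12+\frac16\sum_{e=1}^3b_{i_e}\,\xi_{j_e}\,\alpha(y_e^\tau)\in[0,1].$$

Reward is paid only at step $H$, in one of two ways.

- **Star version ($H=\tau+2$).** At step $\tau+1$, the global state contains a fresh uniform challenge, and the global action is a response. At step $\tau+2$, the global state contains both, and $r_l$ is the score. We set $r_g=0$.
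- **Pairwise version ($H=\tau$, $d=2$).** Each local state also contains a fixed challenge. We copy every agent once for each challenge. At step $\tau$, each local action also includes a response. The reward of an ordered pair of agents is the score of the first against the challenge and response of the second.

In both versions $\tau+1=p$.

**Withdrawal.** For independent uniform signs $\xi_j$, put $\zeta_l=\mathbb E|\xi_1+\dots+\xi_l|$. Define
$$\beta=\frac12+\frac{\zeta_J}{2J},\qquad\Delta=\frac{\theta}{144\sqrt J}.$$
At step $1$ the global agent may *withdraw*, and the global state remembers this choice. If it withdraws, the reward at step $H$ is the constant $\beta-\Delta/2$.

Counting states and actions, we may take
$$\ln N\le C_1(w\ln q+\ln M+J)\tag{10}$$
for an absolute constant $C_1$. The tables can be written down in time $\operatorname{poly}(N)$.

**Proposition D.1.** Let the population be balanced, and suppose that the global agent does not withdraw. Then the expected reward at step $H$ is at most $\beta$. If the constraints are satisfiable, some policy attains $\beta$. If the population is $\theta$-far, every policy obtains at most $\beta-\Delta$.

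To prove this, we track how much the declarations disagree. For finite random variables $X,Y$, let
$$\mathsf G(Y\mid X)=1-\mathbb E\sum_y\Pr(Y=y\mid X)^2.$$
This is the probability that two conditionally independent copies of $Y$ differ. It does not increase when $X$ is refined, by Jensen's inequality. It also does not increase when $Y$ is replaced by a function of $(X,Y)$.

Given a realized play, pick an agent and one of its slots uniformly at random. Let $v$, $y^t$ and $\sigma^t$ be the variable, vectors and labels in that slot. Define $G_t=\mathsf G(y^t\mid v^{(t)})$. This number is determined by the play through step $t$.

**Lemma D.2 (Disagreement survives).** If the population is $\theta$-far, then $\mathbb EG_\tau\ge\theta/9$ under every policy.

*Proof.* The two monotonicity properties give, for every $t$,
$$G_t\ge\mathsf G(y^t\mid v^{(t-1)})\ge\mathsf G(\sigma^t\mid v^{(t-1)}).\tag{11}$$

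Let $x_v$ be a most likely value of the bit $\sigma^1$ given $v$. Since $2a(1-a)\ge\min\{a,1-a\}$ on $[0,1]$, inequality (11) gives $G_1\ge\Pr(\sigma^1\ne x_v)$. The assignment $x$ violates the constraints of at least a $\theta$ fraction of the agents. Each of these agents declared an allowed triple, so it disagrees with $x$ in some slot. Hence $G_1\ge\theta/3$.

For $t\ge2$ we have $\sigma^t=\langle\omega_t,y^{t-1}\rangle$, and $\omega_t$ is independent of the play through step $t-1$. Two distinct vectors have distinct inner products with $\omega_t$ with probability $1-1/q$. So (11) gives $\mathbb EG_t\ge(1-1/q)\mathbb EG_{t-1}$. Finally, $(1-1/q)^{\tau-1}\ge1/3$ because $q\ge\tau$. ∎

**Lemma D.3 (Random signs).** For odd $J$ and $m\in[-1,1]^J$,
$$\mathbb E_\xi\Big|\sum_j\xi_jm_j\Big|\le\zeta_J-\frac1{8\sqrt J}\sum_j(1-m_j^2).$$

*Proof.* By symmetry we may assume that all $m_j\ge0$. Let $B_j$ be independent Bernoulli variables with means $m_j$, and let $B=\sum_jB_j$. By Jensen's inequality, the left side is at most $\mathbb E|\sum_j\xi_jB_j|=\mathbb E\zeta_B$.

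We have $\zeta_{l+1}-\zeta_l=\Pr(\xi_1+\dots+\xi_l=0)$. For even $l<J$, this equals $\binom l{l/2}2^{-l}\ge1/(2\sqrt J)$. Since $J-1$ is even, at least half of the integers $B,\dots,J-1$ are even. So $\zeta_J-\zeta_B\ge(J-B)/(4\sqrt J)$. Take expectations and use $1-m_j\ge(1-m_j^2)/2$. ∎

*Proof of Proposition D.1.* Fix the declarations through step $\tau$. Define
$$m_{ij}(\alpha)=\mathbb E\big[\alpha(y^\tau)\mid v^{(\tau)}=(i,j)\big].$$
By balance, the root $v^{(\tau)}$ is uniform. So the population's average score against $(\chi,b)$ is
$$\frac12+\frac1{2wJ}\sum_ib_i\sum_j\xi_jm_{ij}(\alpha)\ \le\ \frac12+\frac1{2wJ}\sum_i\Big|\sum_j\xi_jm_{ij}(\alpha)\Big|,\tag{12}$$
with equality for the best response. In both versions, the expected reward averages the left side over a uniform challenge, with some choice of responses.

By orthogonality of characters, $\mathbb E_\alpha m_{ij}(\alpha)^2$ is the probability that two independent slots below root $(i,j)$ carry the same vector $y^\tau$. Hence
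$$\frac1{wJ}\sum_{i,j}\mathbb E_\alpha\big[1-m_{ij}(\alpha)^2\big]=G_\tau.$$
By Lemma D.3, the average of the right side of (12) is at most $\beta-G_\tau/(16\sqrt J)$. Together with Lemma D.2, this proves both upper bounds.

Now suppose that an assignment satisfies all constraints, and label the leaves with it. At step $t$, give each node of height $t$ the vector of its children's labels, and let every agent declare these vectors. If $t<\tau$, label the node at step $t+1$ by the inner product of its vector with $\omega_{t+1}$. All these declarations are legal, and every $m_{ij}(\alpha)$ is $\pm1$. With best responses, the average of (12) is exactly $\beta$. ∎

**Corollary D.4.** Let $\epsilon\le\gamma^{H-1}\Delta/8$, and let the population be balanced. An $\epsilon$-optimal policy withdraws with probability at most $1/4$ if the constraints are satisfiable. It withdraws with probability at least $3/4$ if the population is $\theta$-far.

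*Proof.* By Proposition D.1, the wrong choice loses at least $\gamma^{H-1}\Delta/2\ge4\epsilon$ in either case. ∎

## E Proofs of the Lower Bounds

Given a small $\epsilon$, let $J$ be the largest odd square with
$$\epsilon\le\frac{\gamma^{H-1}\theta}{1152\sqrt J}.$$
Then Corollary D.4 applies, and $J=\Theta(\epsilon^{-2})$ with constants depending only on $H,\gamma,\theta$. Once $w\ge J$, inequality (10) lets us take $\ln N\le C_2w$, where $C_2$ depends only on $H$.

**Proof of Theorem 4.4(a).** In Assumption 4.3 we may take every clause to have three literals and every variable to occur exactly five times, after changing $\theta_0$ and $\kappa$. Indeed, random sampling first makes the number of clauses linear in the number of variables. The gap-preserving reductions of Papadimitriou and Yannakakis [1991] and Feige [1998] then give this form with a linear increase in size.

Take such a formula on $M_0$ variables, and put $\theta=\theta_0/2$. Let $w$ be least with $M=Jw^p\ge M_0$. For large $M_0$, we have $w\ge J$ and $M\le2M_0$.

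Use three copies of each clause. For each of the $M-M_0$ extra variables $v$, add five always-true constraints on $(v,v,v)$. Every variable now fills $15$ slots, and at least half of the constraints are clauses. So a satisfiable formula gives a satisfiable balanced population, and a formula of the other kind gives a $\theta$-far one.

Replicate the population so that $N\le n\le2^{O(w)}$. Since $p\ge2$, the construction takes time $2^{O(w)}=2^{o(M_0)}$.

Suppose that an algorithm as in the theorem exists. By Corollary D.4, its first global action distinguishes the two cases with error at most $1/4$. Its running time is at most
$$2^{o(M_0)}\exp(c_0\epsilon^{-2}C_2^pw^p)\le2^{o(M_0)}\exp(c_0C_3M_0),$$
where $C_3$ does not depend on $\epsilon$. For small $c_0$, this contradicts Assumption 4.3. ∎

**Lemma E.1.** Let $\epsilon\le\gamma^{H-1}\Delta/8$. For arbitrarily large $n$, no $\epsilon$-optimal policy for a system of Appendix D chooses its first global action after inspecting only $k\le M/25$ agents.

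*Proof.* Assign the same even number of agents to each ordered triple of variables. In the pairwise version, do this for each challenge. Every constraint prescribes the parity of its three slots. Consider two kinds of population, both balanced.

- *Planted.* Draw $x\in\mathbb F_2^M$ uniformly, and prescribe the parity $x_{v_1}+x_{v_2}+x_{v_3}$. This population is satisfiable.
- *Null.* On each triple, and for each challenge, half of the agents prescribe $0$ and half prescribe $1$. This population is $\frac12$-far.

Permute the agents uniformly at random. Any adaptive inspection of $k$ agents is then a uniform sample without replacement. Passing to sampling with replacement changes each of the two laws by at most $k^2/(2n)<0.005$ in total variation, because $n\ge2M^3$.

With replacement, the sampled triples and challenges are i.i.d. uniform in both cases. The null parities are independent uniform bits. So are the planted parities, provided that the $k$ sampled linear forms are independent over $\mathbb F_2$.

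If $j$ of the forms sum to zero, their $3j$ slots can be matched in pairs that carry equal variables. For a fixed set of $j$ forms, this has probability at most $(3j/M)^{3j/2}$. The probability of a linear dependence is therefore at most
$$\sum_{j=1}^k\Big(\frac{ek}j\Big)^j\Big(\frac{3j}M\Big)^{3j/2}\le\sum_{j\ge1}\big(15(k/M)^{3/2}\big)^j<0.14.$$
So the probabilities of withdrawal in the two cases differ by less than $0.15$. Corollary D.4 requires a difference of at least $1/2$. ∎

**Proof of Theorem 4.4(b).** Take $\theta=1/2$ and $w=\lfloor\ln N/C_2\rfloor$, which is at least $J$ for large $N$. Then $M=Jw^p=\Omega(\epsilon^{-2}\ln^pN)$. Apply Lemma E.1. ∎

**Proof of Corollary 4.5.** For the upper bound, truncate at the least $H$ with $\gamma^H/(1-\gamma)\le\epsilon/2$. Apply Theorem 4.1 with accuracy $\epsilon/2$, or exact dynamic programming if $n<k$. This gives $p^*(\epsilon)\le H+2$.

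For the lower bound, take $J=1$, $\theta=\theta_0/2$, and the largest $H$ with $\epsilon\le\gamma^{H-1}\theta/1152$. Extend the star version to an infinite horizon by an absorbing global state with zero reward. The reduction in the proof of Theorem 4.4(a) gives $p^*(\epsilon)\ge H-1$.

Both choices of $H$ equal $\log_{1/\gamma}(1/\epsilon)+O_\gamma(1)$. ∎

**Proof of Corollary 4.6.** By the PCP theorem, there is $\theta_1>0$ such that it is NP-hard to distinguish satisfiable five-occurrence 3CNF formulas from those in which every assignment violates at least a $\theta_1$ fraction of the clauses [Feige, 1998].

Use the infinite-horizon star version with $w=2$, $J=1$, $\theta=\theta_1/2$ and $\gamma=1-1/H$. Then $M=2^{H-1}$ and $|\mathcal A_l|=q^6\le(2H)^6$, and (10) gives $\ln N=O(H)$. Since $\gamma^{H-1}\ge1/3$, Corollary D.4 applies with $\epsilon_0=\theta/3456$. Part (a) is now Lemma E.1.

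For part (b), take a formula on $M_0$ variables and the least $H\ge3$ with $2^{H-1}\ge M_0$. Build the population as in the proof of Theorem 4.4(a). Then $n$, $N$ and $1/(1-\gamma)$ are polynomial in $M_0$, and the first global action of an $\epsilon_0$-optimal policy decides the gap problem with error at most $1/4$. ∎
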